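\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\otil}{\widetilde{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Regret from Quantiles Alone for\\ Contextual Prophet Inequality and Stochastic Probing}
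\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual Prophet Inequality, Pandora's Box and general stochastic probing with semi-bandit feedback. The known $\sqrt T$ guarantee for contextual Prophet Inequality requires that the context only translate a fixed noise distribution. We let an adversarial context change the whole shape of each reward distribution, and assume instead that every conditional quantile belongs to a known class $\calQ$. We determine the minimax regret of this nonparametric model up to logarithmic factors. With $n$ boxes whose precedence constraints have width $w$, it is $\sqrt{T\log|\calQ|}$ for Prophet Inequality, $(nw)^{1/4}\sqrt{T\log|\calQ|}$ for strongly monotone problems, and $\sqrt{nT\log|\calQ|}$ for non-monotone problems with continuation values of bounded variation. The last two bounds allow dependent rewards. Thus the learner pays for one unknown function, although the model has one for every quantile level. For the contextual linear Prophet Inequality of \citet{liu}, we also give a polynomial-time algorithm that improves their $\otil(nd\sqrt T)$ regret to $\otil(\sqrt{ndT})$, and we prove a matching lower bound.
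\end{abstract}

\section{Introduction}

Prophet Inequality \citep{ks} and Pandora's Box \citep{weitzman} are the basic examples of stochastic probing. A learner faces $n$ boxes with random rewards, opens some of them in sequence, and earns a utility determined by what she has seen. In Prophet Inequality, the order is fixed and each reward must be taken or lost on the spot. In Pandora's Box, the order is free, opening is costly, and the best reward seen is kept. A seller who receives offers one by one faces the first problem. A service that queries language models until it has a good answer faces the second.

Suppose that the distributions are unknown, that the learner plays for $T$ rounds, and that she observes only the boxes she opens. For \emph{fixed} distributions, the regret is now well understood. Following \citet{gatmiry} and \citet{agn}, \citet{liu} proved $\otil(\sqrt{nT})$ for both problems. \citet{wang} improved this to $\otil(\sqrt T)$ for Prophet Inequality. \citet{hg} and \citet{zn} extended $\otil(\sqrt{nT})$ to strongly monotone problems, and \citet{hks} extended it to a class of non-monotone ones.

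Much less is known when the distributions vary with an observed context. For Pandora's Box, one can model the reservation value of each box \citep{atsidakou,bcw}, but this relies on an optimal index policy. \citet{liu} treat both problems by assuming that a reward is a linear function of a $d$-dimensional context plus noise from a fixed distribution. They prove $\otil(nd\sqrt T)$ regret and ask whether the dependence on $n$ and $d$ can be improved. In their model, the context cannot affect the spread or the tail of a reward, although these determine whether it pays to keep searching.

In contextual bandits with $n$ arms, it suffices that the mean reward belong to a class $\mathcal F$, and the regret is then $\widetilde\Theta(\sqrt{nT\log|\mathcal F|})$ \citep{adkls,fr}. A probing policy needs more than means. The natural analogue, familiar from quantile regression \citep{kb}, is that each conditional quantile belongs to a class $\calQ$. The difficulty is that there is now an unknown function at every level. Keeping $k$ levels gives a model of log-size $k\log|\calQ|$ and bias $1/k$, and balancing the two suggests $T^{2/3}$ regret. We show that the rate is $\sqrt T$ and find its exact dependence on the number of boxes. Our contributions are as follows, and Appendix~\ref{app:related} discusses further related work.

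\begin{itemize}
\item We give one algorithm with the following regret against adaptive contexts. Here $w$ is the width of the precedence constraints, so $w=1$ for a fixed order and $w=n$ for a free order.
\begin{center}
\begin{tabular}{lll}
\toprule
Problem & Rewards within a round & Regret, up to logarithms\\
\midrule
Prophet Inequality & independent & $\sqrt{T\log|\calQ|}$\\
Strongly monotone & may be dependent & $(nw)^{1/4}\sqrt{T\log|\calQ|}$\\
Bounded variation & may be dependent & $\sqrt{nT\log|\calQ|}$\\
\bottomrule
\end{tabular}
\end{center}
This algorithm is not computationally efficient.
\item We prove that all three rates are minimax optimal, the last two for every $w$. For a fixed order, the exponent of $n$ is therefore $0$, $1/4$ or $1/2$ according to the problem class.
\item In the linear model of \citet{liu}, we give a separate polynomial-time algorithm for Prophet Inequality with $\otil(\sqrt{ndT})$ regret, and an $\Omega(\sqrt{ndT})$ lower bound. This answers their question for that problem.
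\end{itemize}

\textbf{Technical Overview.} We compare the regret of a round with the information it reveals, in the manner of \citet{rvr}. The total information in our model is too large for this to work directly, so we measure it one scale at a time.

\textbf{Technique 1: Discounted Information.} Let $I_j$ be the information that a round reveals about a grid of roughly $2^j$ quantile functions. Over the whole game, $I_j$ totals about $2^j\log|\calQ|$ at most, so $\calI=\sum_j2^{-j}I_j$ totals $\otil(\log|\calQ|)$. A half-line is a union of dyadic quantile intervals, at most one per scale, and the interval at scale $j$ has mass about $2^{-j}$. Consequently $\calI$ already controls the squared error of the entire conditional CDF.

\textbf{Technique 2: Counting Boxes at Each Scale.} Suppose that a policy opens $N$ boxes whose CDFs are wrong by $r$. We show that the round yields discounted information about $\min\{r,r^2N\}$. A monotone problem loses about $r\sqrt N$ from these errors, and a general one loses $rN$. The information saturates at $N=1/r$, while the monotone loss keeps growing until $N=1/r^2$. This mismatch produces the exponent $1/4$.

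\section{Preliminaries}\label{sec:prelim}

\textbf{Boxes and Policies.} Rewards take values in a finite ordered set, which we identify with $[B]$. No bound in Theorem~\ref{thm:upper} depends on $B$, and Corollary~\ref{cor:real} treats real rewards. The boxes $[n]$ carry a known partial order $\prec$, whose \emph{width} $w$ is the size of a largest antichain.

A \emph{policy} $\sigma$ is a decision tree. Each internal node opens a new box, all of whose predecessors are already open, and branches on its reward. Each leaf carries a utility in $[0,1]$. We write $S(\sigma;v)$ for the set of boxes opened when the rewards are $v\in[B]^n$.

Each box $i$ has a known set $\pa(i)$ of \emph{parents} among its predecessors. A \emph{law} $D$ consists of kernels $D_i(\cdot\mid v_{\pa(i)})$ and gives $v$ probability $\prod_iD_i(v_i\mid v_{\pa(i)})$. Rewards are independent if there are no parents. No descendant of $i$ is opened before $i$, so the reward of a newly opened box $i$, given everything seen so far, has distribution $D_i(\cdot\mid v_{\pa(i)})$. Let $R(\sigma;D)$ be the expected utility of $\sigma$. We write $E\succeq D$ if $E_i(\cdot\mid z)$ stochastically dominates $D_i(\cdot\mid z)$ for all $i$ and $z$.

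\textbf{Contextual Probing and Regret.} A context $x$ determines a known finite set of feasible policies and a known set $\calD(x)$ of admissible laws, such as all product laws. For $D\in\calD(x)$, we fix an optimal feasible policy $\sigma_D$, suppressing $x$ in the notation. In round $t\in[T]$, where $T\ge2$, an adaptive adversary chooses $x_t$ and $D_t\in\calD(x_t)$. The learner sees $x_t$, runs a feasible policy $\sigma_t$ on $v_t\sim D_t$, and observes the opened rewards. Her regret is
\[
\Reg_T=\E\sum_{t=1}^T\big(R(\sigma_{D_t};D_t)-R(\sigma_t;D_t)\big).
\]

\textbf{Quantile Realizability.} Let $J=\lceil\log_2(nT)\rceil$. The notation $\otil$ hides powers of $J$. We break ties at random: for a distribution $P$ on $[B]$ and $y\in[0,B]$, let $F_P(y)=\P(v-\xi\le y)$, where $v\sim P$ and $\xi$ is independent and uniform on $[0,1)$. At integers, this is the usual CDF.

\begin{assumption}\label{as:q}
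The learner knows a finite class $\calQ$ of $[0,B]$-valued functions, with $|\calQ|\ge2$. For every multiple $u\in(0,1)$ of $8^{-J}$, there is an unknown $q_u^*\in\calQ$, fixed before the game, such that
\[
F_{D_{t,i}(\cdot\mid z)}\big(q_u^*(x_t,i,z)\big)=u\qquad\text{for all rounds $t$, boxes $i$ and parent rewards $z$.}
\]
\end{assumption}

No formula needs to link the functions $q_u^*$ at different levels.

\begin{definition}[\textbf{Problem classes}]\label{def:classes}
\leavevmode
\begin{enumerate}
\item[(a)] In \emph{Prophet Inequality}, the order is $1\prec\dots\prec n$, rewards are independent, and all stopping rules are feasible. Stopping at box $i$ earns $\chi(v_i)$, for a nondecreasing $\chi:[B]\to[0,1]$.
\item[(b)] A problem is \emph{strongly monotone} if $R(\sigma_D;E)\ge R(\sigma_D;D)$ for every admissible $D$ and every law $E\succeq D$.
\item[(c)] A problem has \emph{variation at most $\Lambda\ge1$} if the following holds for every admissible $D$ and every internal node of $\sigma_D$. If $g(z)$ is the expected utility under $D$ of continuing from the branch $z$, then $\sum_{z<B}|g(z+1)-g(z)|\le\Lambda$.
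\end{enumerate}
\end{definition}

For independent rewards, (b) is the condition of \citet{ghtz}. It holds whenever the available actions do not depend on the rewards, the utility is nondecreasing in the rewards, and admissible kernels are stochastically nondecreasing in the parent rewards. Indeed, backward induction shows that the dynamic programming values of $D$ are then nondecreasing in the revealed rewards. Along the dynamic programming policy, they form a submartingale under any $E\succeq D$. After scaling utilities, this covers Pandora's Box, selection under matroid constraints, and optimal stopping of stochastically monotone Markov chains.

Condition (c) needs no monotonicity. For example, it holds with $\Lambda=2$ when the goal is to stop at the largest of $n$ independent rewards. There $g$ is the maximum of a nondecreasing and a nonincreasing function.

\textbf{Distances.} Let $\Hel^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. We use the standard facts that $\TV\le\Hel$, that $\Hel^2\le\KL$, and that $\Hel$ does not increase under a common randomized map. With $\alpha(u)=\arcsin\sqrt u$, define the metric
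\[
\rho(P,P')=\max_{y\in[B]}\big|\alpha(F_P(y))-\alpha(F_{P'}(y))\big|.
\]
It is a Bernstein-type distance between CDFs, and it is at least $\max_{y\in[B]}|F_P(y)-F_{P'}(y)|$.

\section{Minimax Regret Bounds under Quantile Realizability}

We describe the algorithm and state the results first, and then prove the upper bounds.

\subsection{Algorithm and Main Result}

The algorithm keeps one distribution over hypotheses at each of $J+1$ resolutions.

\begin{itemize}
\item \textbf{Grids.} Let $U_0=\{0,1\}\cup\{2^{-k},1-2^{-k}:1\le k\le2J\}$. The intervals between consecutive grid points are \emph{cells}. The first and last are \emph{end cells}, of length $4^{-J}$, and the others are \emph{inner cells}. For $1\le j\le J$, obtain $U_j$ by halving every inner cell of $U_{j-1}$. Then $U_j$ has at most $4J2^j$ points in $(0,1)$, all multiples of $8^{-J}$, and
\begin{equation}\label{eq:grid}
u'-u\le2^{-j}\min\{u,1-u'\}\qquad\text{for every inner cell $[u,u']$ of $U_j$.}
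\end{equation}
\item \textbf{Scenarios.} A \emph{level-$j$ skeleton} assigns a function $q_u\in\calQ$ to each $u\in U_j\cap(0,1)$. A \emph{scenario} at $x$ is a pair $(D,s)$, where $D\in\calD(x)$ and $s=(q_u)$ is a level-$J$ skeleton with $F_{D_i(\cdot\mid z)}(q_u(x,i,z))=u$ for all $u,i,z$. We write $s_j$ for the restriction of $s$ to $U_j$.
\item \textbf{Moves.} Given $\gamma>0$, fix a finite set $\mathcal N_j$ of full-support distributions on level-$j$ skeletons such that every distribution $p$ has some $p'\in\mathcal N_j$ with $p'\ge e^{-1/(\gamma T)}p$. It exists by compactness. A \emph{move} is a feasible policy $\sigma$ together with an update $p'_j(\cdot\mid o)\in\mathcal N_j$ for every $j$ and every leaf $o$ of $\sigma$.
\end{itemize}

Given the current distributions $p_0,\dots,p_J$, the loss of a move against a scenario $(D,s)$ is
\begin{equation}\label{eq:loss}
R(\sigma_D;D)-R(\sigma;D)-\gamma\sum_{j=0}^J2^{-j}\,\E_{o}\log\frac{p'_j(s_j\mid o)}{p_j(s_j)},
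\end{equation}
where $o$ is the leaf that $\sigma$ reaches under $D$. Choosing an action and an update together through a game follows \citet{lg} and \citet{xz}. The skeletons and their weights $2^{-j}$ are what is specific to our model.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Multi-resolution quantile learning}\label{alg:main}
\textbf{Input}: horizon $T$, class $\calQ$, parameter $\gamma>0$.\;
\textbf{Initialize}: $p_j$ uniform on level-$j$ skeletons, for $j=0,\dots,J$.\;
\For{$t=1,\dots,T$}{
Observe $x_t$. Find a distribution over moves that minimizes the supremum, over scenarios at $x_t$, of the expected loss \eqref{eq:loss}.\;
Draw a move, run its policy, and observe the leaf $o$.\;
Set $p_j\leftarrow p'_j(\cdot\mid o)$ for every $j$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:q}, Algorithm~\ref{alg:main} with a suitable $\gamma$ ensures
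\begin{enumerate}
\item[(a)] $\Reg_T=O\big(J^2\sqrt{T\log|\calQ|}\big)$ for Prophet Inequality;
\item[(b)] $\Reg_T=O\big(J^{7/2}(nw)^{1/4}\sqrt{T\log|\calQ|}\big)$ for every strongly monotone problem;
\item[(c)] $\Reg_T=O\big(J^{5/2}\Lambda\sqrt{nT\log|\calQ|}\big)$ for every problem with variation at most $\Lambda$.
\end{enumerate}
\end{theorem}

For constant $\Lambda$, all three bounds are optimal up to logarithmic factors, in the worst case over problems and classes of a given size.

\begin{theorem}\label{thm:lower}
Let $\ell\ge1$, $n\ge2$, $1\le w\le n$ and $T\ge4w$ be integers, with $w=1$ in case (a) and $\Lambda=2$ in case (c). Let $G$ equal $1$, $\sqrt{nw}$ and $n$ in cases (a), (b) and (c), respectively. In each case, there are a problem of width $w$ and a class with $\log_2|\calQ|\le4\ell J$ for which every learner has worst-case regret $\Omega(\min\{T,\sqrt{G\ell T}\})$ under Assumption~\ref{as:q}. This holds with independent rewards and a fixed sequence of contexts.
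\end{theorem}

Real rewards and infinite classes are handled by rounding.

\begin{corollary}\label{cor:real}
Consider Prophet Inequality, or Pandora's Box with known costs in $[0,1]$. Let the rewards be independent, lie in $[0,1]$, and have densities at most $\beta$. Suppose that a known class $\mathcal F$ contains, for each $u\in(0,1)$, a function $f_u$ with $\P_{v\sim D_{t,i}}(v\le f_u(x_t,i))=u$ for all $t,i$. Let $\mathcal F$ have a sup-norm cover of size $N\ge2$ and radius $1/\lceil2\beta\,32^J\rceil$. Then regret $\otil(\sqrt{T\log N})$ is achievable for Prophet Inequality, and $\otil(\sqrt{nT\log N})$ for Pandora's Box.
\end{corollary}

For example, let the $u$-quantile of box $i$ be $\theta_u^\top x_{t,i}$, with both vectors in the unit ball of $\mathbb R^d$. Then $\log N=O(d\log(\beta nT))$, and Prophet Inequality has regret $\sqrt{dT}$ up to logarithms, for any number of boxes. The model of \citet{liu} is also covered, with $\log N=\otil(nd)$ and no density assumption. This gives $\otil(n\sqrt{dT})$ for their contextual Pandora's Box. Theorem~\ref{thm:lower}, the corollary and this last claim are proved in Appendix~\ref{app:details}.

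\subsection{Analysis}\label{sec:analysis}

Fix a context $x$ and a finitely supported distribution $\nu$ on scenarios. Draw $(D,s)$ and $(M,\tilde s)$ independently from $\nu$, and draw $v\sim D$. We think of $D$ as the truth and $M$ as a guess. Let $\sigma'$ be a copy of $\sigma_M$ that is independent of all of these. Set
\[
S=S(\sigma_M;v),\qquad S'=S(\sigma';v),\qquad o=(\sigma',v_{S'}),\qquad I_j=I(s_j;o),\qquad\calI=\sum_{j=0}^J2^{-j}I_j,
\]
where $I(\cdot\,;\cdot)$ is mutual information. Since $D$ and $M$ have the same distribution, the expected regret of $\sigma_M$ is
\[
\Delta=\E\big[R(\sigma_D;D)-R(\sigma_M;D)\big]=\E\big[R(\sigma_M;M)-R(\sigma_M;D)\big].
\]

\begin{proposition}\label{prop:ratio}
For an absolute constant $C$, we have $\Delta\le\sqrt{\Gamma(\calI+T^{-2})}$, where $\Gamma$ equals $CJ^2$, $CJ^5\sqrt{nw}$ and $CJ^3\Lambda^2n$ in cases (a), (b) and (c), respectively.
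\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There are finitely many moves and the loss \eqref{eq:loss} is bounded. By the minimax theorem, the value of the game is the supremum, over finitely supported $\nu$, of the least expected loss of a move against $\nu$.

Against $\nu$, play $\sigma'$ and update $p_j$ to the approximation in $\mathcal N_j$ of the posterior of $s_j$ given $o$. With $\nu_j$ the distribution of $s_j$, the exact posterior satisfies
\[
\E\log\frac{\nu(s_j\mid o)}{p_j(s_j)}=I_j+\KL(\nu_j\,\|\,p_j)\ge I_j.
\]
So the expected loss is at most $\Delta-\gamma\calI+2/T$. By Proposition~\ref{prop:ratio}, the value of the game is at most $\Gamma/(4\gamma)+(\sqrt\Gamma+2)/T$.

Let $s^*=(q_u^*)$. The pair $(D_t,s^*)$ is a scenario in every round. When we sum \eqref{eq:loss} over rounds, the logarithms at level $j$ telescope to at most $4J2^j\log|\calQ|$. Hence
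\[
\Reg_T\le\frac{\Gamma T}{4\gamma}+\sqrt\Gamma+2+4\gamma J(J+1)\log|\calQ|.
\]
Choosing $\gamma=J^{-1}\sqrt{\Gamma T/\log|\calQ|}$ gives $\Reg_T=O(J\sqrt{\Gamma T\log|\calQ|})$.
\end{proof}

It remains to prove Proposition~\ref{prop:ratio}. From now on, $D_i$ and $M_i$ denote the kernels evaluated at $v_{\pa(i)}$, and $\rho_i=\rho(M_i,D_i)$.

\textbf{From Information to Cell Probabilities.} For increasing points $y=(y_u)_{u\in U_J}$ with $y_0=0$ and $y_1=B$, and a distribution $P$ on $[B]$, define
\[
\phi_j(y,P)=\sum_{\text{cells }[u,u']\text{ of }U_j}\Big(\sqrt{u'-u}-\sqrt{F_P(y_{u'})-F_P(y_u)}\Big)^2.
\]
For $i\in S'$, let $P_i$ be the conditional distribution of $v_i$ given $\sigma'$ and the rewards that $\sigma'$ reveals before $i$. Let $\phi_{ij}=\phi_j(y,P_i)$ with $y_u=q_u(x,i,v_{\pa(i)})$ taken from $s$. Define $\tilde\phi_{ij}$ in the same way from $\tilde s$.

\begin{lemma}\label{lem:info}
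For every $j$, we have $\E\sum_{i\in S'}\phi_{ij}\le I_j$ and $\E\min\{1,\sum_{i\in S'}\tilde\phi_{ij}\}\le4I_j$.
\end{lemma}

\begin{proof}
Define $P_i'$ like $P_i$, but condition also on $s_j$. The chain rule gives $I_j=\E\sum_{i\in S'}\KL(P'_i\,\|\,P_i)$. The distribution $P_i'$ is a mixture of kernels that all satisfy $F(y_u)=u$ for $u\in U_j$, so it satisfies the same equations. Therefore $\phi_{ij}$ is the squared Hellinger distance between $P_i'$ and $P_i$ after tie-breaking and binning. It is at most $\KL(P'_i\,\|\,P_i)$, which proves the first claim.

Write $\min\{1,\sum_{i\in S'}\phi_{ij}\}=f(s_j,o)$. The second quantity is $\E f(\tilde s_j,o)$. Let $\mu$ and $\tilde\mu$ be the distributions of $(s_j,o)$ and $(\tilde s_j,o)$. Then $\tilde\mu$ is the product of the marginals of $\mu$, so $\Hel^2(\mu,\tilde\mu)\le I_j$. Pointwise, $\tilde\mu\le2\mu+2(\sqrt{\tilde\mu}-\sqrt\mu)^2$. Since $0\le f\le1$, we get $\E_{\tilde\mu}f\le2\E_\mu f+2I_j\le4I_j$.
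\end{proof}

\textbf{From Cell Probabilities to CDFs.} The next lemma explains the weights $2^{-j}$. Its proof uses the one-sided inequality
\begin{equation}\label{eq:onesided}
a-b\le2\sqrt a\,\big|\sqrt a-\sqrt b\big|\qquad(a,b\ge0).
\end{equation}

\begin{lemma}[\textbf{Chaining}]\label{lem:chain}
Let $P,P'$ be distributions on $[B]$ with $F_{P'}(y_u)=u$ for all $u\in U_J$. For every $0\le m\le J$,
\[
\rho(P',P)\le9\sum_{j=0}^m\sqrt{2^{-j}\phi_j(y,P)}+2^{1-m}.
\]
\end{lemma}

\begin{proof}
Write $\phi_j=\phi_j(y,P)$, $\Psi=\sum_{j\le m}\sqrt{2^{-j}\phi_j}$ and $G(u)=F_P(y_u)$. Fix $u\in U_m\cap(0,1)$ and put $\kappa=\min\{u,1-u\}$. Let $u_j$ be the largest point of $U_j$ that is at most $u$, so $u_m=u$.

If $u_j\ne u_{j-1}$, then $[u_{j-1},u_j]$ is the left half of an inner cell of $U_{j-1}$ containing $u$. It is a cell of $U_j$, and by \eqref{eq:grid} its length is at most $2^{-j}\kappa$. So \eqref{eq:onesided} gives
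\[
(u_j-u_{j-1})-\big(G(u_j)-G(u_{j-1})\big)\le2\sqrt{2^{-j}\kappa\phi_j}.
\]
At level zero, both $|\sqrt{u_0}-\sqrt{G(u_0)}|$ and $|\sqrt{1-u_0}-\sqrt{1-G(u_0)}|$ are at most $\sqrt{\phi_0}$. Also $\min\{u_0,1-u_0\}\le2\kappa$, since $u-u_0\le\kappa$. Hence $u_0-G(u_0)\le2\sqrt{2\kappa\phi_0}+\phi_0$. Summing over levels,
\[
u-G(u)\le3\sqrt\kappa\,\Psi+\Psi^2.
\]

Suppose that $a=\alpha(u)$ exceeds $b=\alpha(G(u))$. Then $u-G(u)=\sin(a+b)\sin(a-b)$. Moreover, $\sin(a+b)\ge\sin a\cos a\ge\sqrt{\kappa/2}$ and $\sin(a+b)\ge\sin(a-b)$. Either $\sin(a-b)\le\Psi$, or we may divide by $\sin(a+b)$ to get $\sin(a-b)\le(3\sqrt2+1)\Psi$. In both cases, $a-b\le9\Psi$. The grids are symmetric under $u\mapsto1-u$, so the same argument bounds $b-a$. Thus $|\alpha(u)-\alpha(G(u))|\le9\Psi$ on $U_m$.

Every point of $[B]$ lies in $[y_u,y_{u'}]$ for some cell $[u,u']$ of $U_m$. There $F_{P'}\in[u,u']$ and $F_P\in[G(u),G(u')]$. It remains to note that $\alpha(u')-\alpha(u)\le2^{1-m}$. For inner cells, this follows from \eqref{eq:grid} and $\alpha'(z)=1/(2\sqrt{z(1-z)})$. For end cells, the difference is $\arcsin2^{-J}$.
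\end{proof}

\textbf{Opening Probabilities.} Let $Q_i=\P(i\in S'\mid v)=\P(i\in S\mid v)$ and $\eps=T^{-2}$. The set $S$ meets any chain $i_1\prec\dots\prec i_k$ in a prefix. Given $v$, this prefix ends at $i_a$ with probability $Q_{i_a}-Q_{i_{a+1}}$, where $Q_{i_{k+1}}=0$. Taking an empty maximum to be zero, we obtain
\begin{equation}\label{eq:prefix}
\E\max_{a:\,i_a\in S}\frac1{Q_{i_a}+\eps}=\E\sum_{a=1}^k\frac{Q_{i_a}-Q_{i_{a+1}}}{Q_{i_a}+\eps}\le\int_0^1\frac{dz}{z+\eps}=O(J).
\end{equation}

\begin{lemma}[\textbf{Errors at one scale}]\label{lem:scale}
Let $r=2^{-m}$ with $1\le m\le J$. Let $A$ be a set of at most $1/r$ boxes, determined by $(D,M,v)$, such that $\rho_i>5r$ for all $i\in A$. Then $\E\big[r^2\sum_{i\in A}Q_i\big]=O(J\calI)$.
\end{lemma}

\begin{proof}
Since $\sigma'$ is independent of $(D,M,v)$, the left side equals $\E[r^2|A\cap S'|]$. For $i\in A\cap S'$, we have $5r<\rho(D_i,P_i)+\rho(M_i,P_i)$. Applying Lemma~\ref{lem:chain} to both terms and then Cauchy--Schwarz gives $r^2\le162(J+1)\sum_{j\le m}2^{-j}(\phi_{ij}+\tilde\phi_{ij})$. We claim that
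\[
r^2|A\cap S'|\le162(J+1)\sum_{j\le m}2^{-j}\Big(\min\Big\{1,\sum_{i\in S'}\phi_{ij}\Big\}+\min\Big\{1,\sum_{i\in S'}\tilde\phi_{ij}\Big\}\Big).
\]
If none of the inner sums exceeds one, this follows by summing over $i$. Otherwise, the right side is at least $2^{-m}=r\ge r^2|A|$. Now apply Lemma~\ref{lem:info}.
\end{proof}

Let $N_m$ be the number of boxes $i\in S$ with $\rho_i>5\cdot2^{-m}$. Since $\rho_i\le\pi/2$,
\begin{equation}\label{eq:dyadic}
r_i:=\max\{\rho_i,2^{-J}\}\le5\cdot2^{-J}+10\sum_{m=1}^J2^{-m}\,\mathbf 1\{\rho_i>5\cdot2^{-m}\}.
\end{equation}

\textbf{The Bound for Strongly Monotone Problems.} We use two lemmas, proved in Appendix~\ref{app:tech}. The first is a form of the shading argument of \citet{ghz,ghtz}. The second refines the Hellinger stability bound of \citet{hg} by moving the expectation outside the square root.

\begin{lemma}\label{lem:shift}
If $\rho(P',P)\le r$ and $r\ge2^{-J}$, there is a distribution $P^+$ on $[B]$ that stochastically dominates $P'$ and has $\Hel^2(P^+,P)=O(Jr^2)$.
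\end{lemma}

\begin{lemma}\label{lem:hybrid}
For any policy $\sigma$ and laws $D,E$, let $X(v)=\sum_{i\in S(\sigma;v)}\Hel^2\big(E_i(\cdot\mid v_{\pa(i)}),D_i(\cdot\mid v_{\pa(i)})\big)$. Then $R(\sigma;E)-R(\sigma;D)\le5\,\E_{v\sim D}\min\{1,\sqrt{X(v)}\}$.
\end{lemma}

Apply Lemma~\ref{lem:shift} to every box and every value of the parent rewards. This gives a law $E\succeq M$ with $\Hel^2(E_i,D_i)=O(Jr_i^2)$. Strong monotonicity yields $R(\sigma_M;M)\le R(\sigma_M;E)$. By Lemma~\ref{lem:hybrid}, \eqref{eq:dyadic} and the triangle inequality in $\ell_2$,
\begin{equation}\label{eq:mono}
\Delta\le O(\sqrt J)\Big(\frac1T+\sum_{m=1}^J\E\min\big\{1,2^{-m}\sqrt{N_m}\big\}\Big).
\end{equation}

By Dilworth's theorem, the boxes split into $w$ chains. Cutting these gives at most $2w$ chains, each with at most $\lambda=\lceil n/w\rceil$ boxes. Let $Z$ be the sum, over these chains, of the maximum in \eqref{eq:prefix}. Then $\E Z=O(wJ)$.

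Fix $r=2^{-m}$ and let $N=\min\{N_m,r^{-2}\}$, so the $m$-th term in \eqref{eq:mono} is $\E[r\sqrt N]$. Choose a set $A_0\subseteq S$ of $N$ boxes with $\rho_i>5r$. Each chain contains at most $\min\{N,\lambda\}\le\sqrt{N\lambda}$ of them. If $N>0$, Cauchy--Schwarz gives
\[
\sum_{i\in A_0}(Q_i+\eps)\ge\frac{N^2}{\sum_{i\in A_0}(Q_i+\eps)^{-1}}\ge\frac{N^{3/2}}{\sqrt\lambda\,Z}.
\]
Let $A$ consist of the $\min\{N,1/r\}$ boxes of $A_0$ with the largest $Q_i$. Since $|A|\ge\sqrt N$, they carry at least a fraction $N^{-1/2}$ of the sum. Hence
\[
r^2N\le\sqrt\lambda\,Z\cdot r^2\sum_{i\in A}(Q_i+\eps),
\]
which also holds when $N=0$. By Cauchy--Schwarz and Lemma~\ref{lem:scale},
\[
\big(\E[r\sqrt N]\big)^2\le\sqrt\lambda\;\E Z\cdot\big(O(J\calI)+\eps\big)=O\big(J^2\sqrt{nw}\,(\calI+\eps)\big).
\]
Substituting into \eqref{eq:mono} proves case (b).

\textbf{The Bound for Bounded Variation.} Consider a node of $\sigma_M$ that opens box $i$, with continuation value $g$ under $M$. Summation by parts gives $\E_{M_i}g-\E_{D_i}g\le\Lambda\rho_i$. Telescope the continuation values along the path generated by $D$. Stop at the first node where the running sum of $\Lambda\rho_i$, including that node, exceeds one, and bound the remainder by one. With \eqref{eq:dyadic}, this gives
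\[
\Delta\le2\,\E\min\Big\{1,\Lambda\sum_{i\in S}\rho_i\Big\}\le O(\Lambda)\Big(\frac1T+\sum_{m=1}^J\E\min\{1,2^{-m}N_m\}\Big).
\]
For $r=2^{-m}$, choose a set $A\subseteq S$ of $\min\{N_m,1/r\}$ boxes with $\rho_i>5r$. The $m$-th term is $\E[r|A|]$. By Cauchy--Schwarz and Lemma~\ref{lem:scale},
\[
\big(\E[r|A|]\big)^2\le\E\Big[\sum_{i\in S}\frac1{Q_i}\Big]\cdot\E\Big[r^2\sum_{i\in A}Q_i\Big]\le n\cdot O(J\calI).
\]
This proves case (c).

\textbf{The Bound for Prophet Inequality.} Here we chain the continuation values directly. Let $W_{n+1}=0$, $g_i(z)=(\chi(z)-W_{i+1})_+$, $a_i=\E_{M_i}g_i$ and $W_i=W_{i+1}+a_i$. Then $\sum_ia_i=W_1=R(\sigma_M;M)\le1$. We may take $\sigma_M$ to stop at the first box $\tau$ with $\chi(v_\tau)\ge W_{\tau+1}$. Pathwise,
\[
W_1-\chi(v_\tau)=\sum_{i\le\tau}\big(a_i-g_i(v_i)\big).
\]
Since the order is fixed, $P_i$ is the distribution of $v_i$ given $v_1,\dots,v_{i-1}$. This defines $P_i$ and $\tilde\phi_{ij}$ for every $i$. As $(M,\tilde s)$ is independent of $v$, we have $\Delta=\E\sum_{i\le\tau}(\E_{M_i}g_i-\E_{P_i}g_i)$.

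Fix $i$, and let $y_u$ be the quantiles of $M_i$ given by $\tilde s$. View $g_i$ as a function of the tie-broken reward by setting $g_i(y)=g_i(\lceil y\rceil)$ and $g_i(0)=0$. For each cell $[u,u']$ of $U_j$, set $g_{ij}=g_i(y_u)$ on $(y_u,y_{u'}]$. With $g_{i,-1}=0$, we have $g_{i,j-1}\le g_{ij}\le g_i$. We claim that
\begin{equation}\label{eq:approx}
\E_{M_i}(g_i-g_{ij})\le2^{-j}a_i+4^{-J}.
\end{equation}
Fix $c\in[0,1]$ with $p=\P_{M_i}(g_i>c)>0$, and take the cell with $u\le1-p<u'$. Then $g_i(y_{u'})>c$, so $g_{ij}>c$ on $(y_{u'},B]$. By \eqref{eq:grid},
\[
\P_{M_i}(g_{ij}\le c<g_i)\le u'-u\le2^{-j}p+4^{-J}.
\]
Integrating over $c$ proves \eqref{eq:approx}.

The increment $f_{ij}=g_{ij}-g_{i,j-1}$ lies in $[0,1]$ and is constant on each interval $(y_u,y_{u'}]$ of level $j$. Let $b_{ij}=\E_{M_i}f_{ij}$. From \eqref{eq:approx}, $b_{i0}\le a_i$ and $n\le2^J$, we get $\sum_ib_{ij}\le3\cdot2^{-j}$. By \eqref{eq:onesided}, Cauchy--Schwarz and $f_{ij}^2\le f_{ij}$,
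\[
\E_{M_i}f_{ij}-\E_{P_i}f_{ij}\le\min\Big\{b_{ij},\,2\sqrt{b_{ij}\tilde\phi_{ij}}\Big\}.
\]
Let $X_j=\min\{1,\sum_{i\le\tau}\tilde\phi_{ij}\}$. Summing over $i\le\tau$ and $j$, and using \eqref{eq:approx} for the remainder $g_i-g_{iJ}\ge0$, gives
\[
\Delta\le2^{1-J}+4\sum_{j=0}^J\E\sqrt{2^{-j}X_j}.
\]
If $\tau\in S'$, then $S\subseteq S'$. So Lemma~\ref{lem:info} gives $\E[Q_\tau X_j]=\E[\mathbf 1\{\tau\in S'\}X_j]\le4I_j$. With \eqref{eq:prefix},
\[
\big(\E\sqrt{X_j}\big)^2\le\E\frac1{Q_\tau+\eps}\cdot\E\big[(Q_\tau+\eps)X_j\big]=O\big(J(I_j+\eps)\big).
\]
Cauchy--Schwarz over $j$ now gives $\Delta\le O(J\sqrt{\calI+\eps})$. This proves case (a) and completes the proof of Proposition~\ref{prop:ratio}.

\section{$\otil(\sqrt{ndT})$ Regret Bound for Contextual Linear Prophet Inequality}\label{sec:linear}

We now turn to the model of \citet{liu}. The reward of box $i$ is $v_{t,i}=\mu_{t,i}+\eta_{t,i}$, where $\mu_{t,i}=\theta_i^\top x_{t,i}\in[\frac14,\frac34]$ and $\|\theta_i\|_2,\|x_{t,i}\|_2\le1$. The noises are independent, and $\eta_{t,i}$ has a fixed unknown zero-mean distribution on $[-\frac14,\frac14]$ that depends on $i$. An adaptive adversary reveals all $n$ contexts at the start of each round.

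Algorithm~\ref{alg:linear} estimates each distribution from regression residuals, as \citet{liu} do, but it uses no optimism. It keeps a running account of the value given up by rejecting boxes, and it rejects until the account exceeds a random budget. The probability of reaching a box is then at least inversely proportional to the cost of reaching it, as in inverse gap weighting \citep{fr}.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Stopping with a random exploration budget}\label{alg:linear}
\textbf{Initialize}: set $\delta=\min\{1,\sqrt{nd/T}\}$. In round $1$, open all boxes and set $\hat\mu_{1,i}=0$.\;
\For{$t=2,\dots,T$}{
For each $i$, let $\hat\mu_{t,i}$ be the Vovk--Azoury--Warmuth prediction at $x_{t,i}$, trained on the earlier rounds $s$ in which box $i$ was opened.\;
Let $\hat D_i$ be uniform on the points $\hat\mu_{t,i}+v_{s,i}-\hat\mu_{s,i}$ from those rounds, clipped to $[0,1]$. Let $\hat G_i(y)=\E_{z\sim\hat D_i}(z-y)_+$.\;
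Set $y_n=0$ and $y_{i-1}=y_i+\hat G_i(y_i)$ for $i=n,\dots,1$.\;
Draw $\xi$ uniformly from $(0,1)$. Set $b=\delta/\xi$ and $\delta_1=\delta$.\;
\For{$i=1,\dots,n$}{
Open box $i$. Set $c_i=\hat G_i(y_i)-\hat G_i(y_i+\delta_i)$, $z_i=(v_{t,i}-y_i-2\delta_i)_+$ and $\delta_{i+1}=\delta_i+(c_i+z_i)/2$.\;
If $i=n$, or if both $\delta_{i+1}>b$ and $v_{t,i}\ge y_i-\delta$, accept $v_{t,i}$ and end the round.\;
}
}
\end{algorithm}

\begin{theorem}\label{thm:linear}
Algorithm~\ref{alg:linear} runs in polynomial time and ensures $\Reg_T=\otil(\sqrt{ndT})$. If $n,d\ge2$ and $T\ge nd^2$, every learner has worst-case regret $\Omega(\sqrt{ndT})$.
\end{theorem}

\textbf{Analysis.} Let $G_i(y)=\E_{z\sim D_{t,i}}(z-y)_+$, and let $\tau_t$ be the box accepted in round $t$. The following lemma and the lower bound are proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:est}
There are numbers $\calE_{t,i}\ge0$, determined before the boxes of round $t$ are opened, with $\E\sum_{t\ge2}\sum_{i\le\tau_t}\calE_{t,i}=O(ndJ^2)$ and the following property. With probability at least $1-1/T$, for all $t\ge2$, $i\in[n]$, $y\in\mathbb R$ and $h>0$,
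\begin{equation}\label{eq:slack}
\hat G_i(y+h)\le G_i(y)+\calE_{t,i}/h\qquad\text{and}\qquad G_i(y+h)\le\hat G_i(y)+\calE_{t,i}/h.
\end{equation}
\end{lemma}

Condition on the start of a round in which \eqref{eq:slack} holds, and drop the index $t$. Define $c_i,z_i,\delta_i$ for all boxes as functions of $v$. Let $\kappa$ be the first $i$ with $\delta_{i+1}>b$, or $n$ if there is none. Then $\kappa\le\tau$, and
\[
\P(i\le\kappa\mid v)=\frac\delta{\delta_i},\qquad2\delta_i=2\delta+\sum_{k<i}(c_k+z_k),\qquad y_i=y_0-\sum_{k\le i}\hat G_k(y_k).
\]

For the optimal stopping time $\tau^*$, these identities give
\[
v_{\tau^*}\le y_{\tau^*}+2\delta_{\tau^*}+z_{\tau^*}\le y_0+2\delta+\sum_{i\le\tau^*}\big(z_i-\hat G_i(y_i+\delta_i)\big).
\]
Given the earlier rewards, $z_i$ has mean $G_i(y_i+2\delta_i)\le\hat G_i(y_i+\delta_i)+\calE_i/\delta_i$. Therefore
\begin{equation}\label{eq:opt}
\E v_{\tau^*}\le y_0+2\delta+\E\sum_{i=1}^n\frac{\calE_i}{\delta_i}=y_0+2\delta+\frac1\delta\,\E\sum_{i\le\kappa}\calE_i.
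\end{equation}

For the learner, let $z_i'=(v_i-y_i+\delta)_+\ge z_i$. We have $v_\tau=y_\tau-\delta+z_\tau'$, and $z_i'=0$ for $\kappa\le i<\tau$. Hence
\[
v_\tau\ge y_0-\delta-\sum_{i<\kappa}z_i+\sum_{i\le\kappa}\big(z_i-\hat G_i(y_i)\big)+\sum_{\kappa<i\le\tau}\big(z_i'-\hat G_i(y_i)\big).
\]
The events $\{i\le\kappa\}$ and $\{\kappa<i\le\tau\}$ are determined by $b$ and the rewards before $i$. By \eqref{eq:slack}, $z_i'$ has conditional mean at least $\hat G_i(y_i)-\calE_i/\delta$. By \eqref{eq:slack} and the convexity of $\hat G_i$, the conditional mean of $z_i$ is at least
\[
\hat G_i(y_i+3\delta_i)-\calE_i/\delta\ge\hat G_i(y_i)-3c_i-\calE_i/\delta.
\]
Since $c_\kappa\le\delta_\kappa$, we have $\sum_{i<\kappa}z_i+3\sum_{i\le\kappa}c_i\le9\delta_\kappa$. Also $\delta_\kappa\le\min\{b,n\}$, whose mean is $\delta(1+\log(n/\delta))$. Combining these bounds with \eqref{eq:opt},
\[
\E v_{\tau^*}-\E v_\tau\le O(\delta J)+\frac2\delta\,\E\sum_{i\le\tau}\calE_i.
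\]
Summing over rounds gives $\Reg_T=O(1+\delta TJ+ndJ^2/\delta)$. This is $\otil(\sqrt{ndT})$ when $nd\le T$, and otherwise the claim is trivial.

\section{Conclusion and Future Work}

We determined the minimax regret of contextual probing when only the quantiles of the rewards are modeled. The dependence on the horizon and the function class is $\sqrt{T\log|\calQ|}$, as for contextual bandits, and the dependence on the number of boxes is set by the structure of the problem. Three questions remain open.
\begin{enumerate}
\item \textbf{Computation.} Algorithm~\ref{alg:main} solves a very large game in each round. Can its rates be attained with a quantile regression oracle and an offline planning oracle?
\item \textbf{Particular classes.} Theorem~\ref{thm:lower} concerns the worst class of a given size. Special classes can be easier. For fixed distributions, $\log|\calQ|$ is of order $n$ up to logarithms, and the known non-contextual bounds are better than ours. Which complexity measure gives the rate for each class?
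\item \textbf{Dependent stopping.} For optimal stopping of a stochastically monotone process, our results place the exponent of $n$ between $0$ and $1/4$. What is its value?
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2012)]{adkls} A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~Schapire. Contextual bandit learning with predictable rewards. \emph{AISTATS}, 2012.
\bibitem[Agarwal et~al.(2024)]{agn} A.~Agarwal, R.~Ghuge, and V.~Nagarajan. Semi-bandit learning for monotone stochastic optimization. \emph{FOCS}, 2024.
\bibitem[Asadi et~al.(2018)]{aav} A.~Asadi, E.~Abbe, and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem[Atsidakou et~al.(2024)]{atsidakou} A.~Atsidakou, C.~Caramanis, E.~Gergatsouli, O.~Papadigenopoulos, and C.~Tzamos. Contextual Pandora's box. \emph{AAAI}, 2024.
\bibitem[Belloni et~al.(2026)]{bcw} A.~Belloni, Y.~Chen, and Y.~Wei. Online Pandora's box for contextual LLM cascading. arXiv:2606.07392, 2026.
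\bibitem[Cesa-Bianchi et~al.(2017)]{cggg} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Dong and Van~Roy(2018)]{dvr} S.~Dong and B.~Van~Roy. An information-theoretic analysis for Thompson sampling with many actions. \emph{NeurIPS}, 2018.
\bibitem[Foster et~al.(2021)]{fkqr} D.~Foster, S.~Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster and Rakhlin(2020)]{fr} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Gatmiry et~al.(2024)]{gatmiry} K.~Gatmiry, T.~Kesselheim, S.~Singla, and Y.~Wang. Bandit algorithms for prophet inequality and Pandora's box. \emph{SODA}, 2024.
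\bibitem[Gouverneur et~al.(2024)]{gros} A.~Gouverneur, B.~Rodr\'iguez-G\'alvez, T.~Oechtering, and M.~Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. Preprint, 2024.
\bibitem[Guo et~al.(2019)]{ghz} C.~Guo, Z.~Huang, and X.~Zhang. Settling the sample complexity of single-parameter revenue maximization. \emph{STOC}, 2019.
\bibitem[Guo et~al.(2021)]{ghtz} C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. \emph{COLT}, 2021.
\bibitem[Harada et~al.(2026)]{hks} T.~Harada, Y.~Kawase, and H.~Sumita. Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.
\bibitem[Helmbold et~al.(2000)]{hll} D.~Helmbold, N.~Littlestone, and P.~Long. Apple tasting. \emph{Information and Computation}, 2000.
\bibitem[Hu et~al.(2025)]{habs} H.~Hu, R.~Ai, S.~Bates, and D.~Simchi-Levi. Contextual online decision making with infinite-dimensional functional regression. arXiv:2501.18359, 2025.
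\bibitem[Hu and Ghuge(2026)]{hg} T.~Hu and R.~Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
\bibitem[Koenker and Bassett(1978)]{kb} R.~Koenker and G.~Bassett. Regression quantiles. \emph{Econometrica}, 1978.
\bibitem[Krengel and Sucheston(1977)]{ks} U.~Krengel and L.~Sucheston. Semiamarts and finite values. \emph{Bulletin of the AMS}, 1977.
\bibitem[Lattimore and Gy\"orgy(2021)]{lg} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem[Liu et~al.(2025)]{liu} J.~Liu, Z.~Chen, K.~Wang, H.~Luo, and L.~J. Ratliff. Improved regret and contextual linear extension for Pandora's box and prophet inequality. \emph{NeurIPS}, 2025. arXiv:2505.18828.
\bibitem[Russo and Van~Roy(2016)]{rvr} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
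\bibitem[Wang(2026)]{wang} K.~Wang. Optimal no-regret learning for repeated prophet inequality. arXiv:2609.23265, 2026.
\bibitem[Weitzman(1979)]{weitzman} M.~Weitzman. Optimal search for the best alternative. \emph{Econometrica}, 1979.
\bibitem[Xu and Zeevi(2023)]{xz} Y.~Xu and A.~Zeevi. Bayesian design principles for frequentist sequential learning. \emph{ICML}, 2023.
\bibitem[Zhang(2022)]{zhang} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
\bibitem[Zhuo and Nagarajan(2026)]{zn} Z.~Zhuo and V.~Nagarajan. Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

The general semi-bandit results of \citet{agn}, \citet{hg}, \citet{zn} and \citet{hks} concern one fixed product distribution. Our class (c) parallels the level-set condition of \citet{hks}, since a $[0,1]$-valued function whose superlevel sets are unions of $k$ intervals has variation at most $2k$. For fixed distributions, both their class and the strongly monotone class have minimax regret $\widetilde\Theta(\sqrt{nT})$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that with contexts, monotonicity changes the rate.

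\citet{atsidakou} obtain $T^{5/6}$ regret for contextual Pandora's Box with linear reservation values, and \citet{bcw} study a parametric model of the reservation index. These works model one statistic per box and are specific to index policies. \citet{habs} learn context-dependent distributions by functional regression, with one action per round.

Several of our tools come from earlier work. \citet{dvr} measure information about a coarsening of the model. Mutual information is chained by \citet{aav} for generalization bounds and by \citet{gros} for bandits with metric action spaces. Learning rates that vary with the scale appear in algorithmic chaining \citep{cggg}. Comparing a sampled model with an independently sampled policy is the decoupling argument of \citet{rvr}, \citet{zhang} and \citet{fkqr}. The logarithmic sum \eqref{eq:prefix} is also how \citet{wang} exploits nested prefixes. Each phase in the proof of Theorem~\ref{thm:lower} is an apple-tasting instance \citep{hll}.

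\section{Omitted Details from the Quantile Setting}\label{app:details}

\subsection{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Let $A$ have density $f(a)=\sin2a$ on $[0,\pi/2]$, so its CDF is $\sin^2a$. Let $\psi(a)=\min\{y\in[B]:\alpha(F_P(y))\ge a\}$ for $a\le\pi/2$, and $\psi(a)=B$ otherwise. Then $\psi(A)\sim P$. Let $P^+$ be the distribution of $\psi(A+r)$. For integers $y<B$,
\[
F_{P^+}(y)=\sin^2\big((\alpha(F_P(y))-r)_+\big)\le F_{P'}(y),
\]
so $P^+$ dominates $P'$.

By data processing, $\Hel^2(P^+,P)\le\int(\sqrt{f(a)}-\sqrt{f(a-r)})^2\,da$. Extended by zero, $f$ is $2$-Lipschitz, so the integrand is at most $\min\{2r,4r^2/f(a)\}$. On $[r,\pi/2-r]$, we use $f(a)\ge\min\{a,\pi/2-a\}$, and this part contributes at most $8r^2\max\{0,\log(1/r)\}$. The rest of $[0,\pi/2+r]$ has length at most $3r$ and contributes at most $6r^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hybrid}]
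Give each internal node of $\sigma$ a weight equal to the squared Hellinger distance between its two kernels. The \emph{load} of a node is the total weight from the root to that node, inclusive. Let $\mu_a$ be the distribution on leaves obtained by using $D$ at nodes of load at most $a$, and $E$ at all other nodes. Then $\mu_\infty$ is the distribution under $D$. The tree is finite, so for small $a>0$, $\mu_a$ is the distribution under $E$. Also $\TV(\mu_1,\mu_\infty)\le\P_D(X>1)$.

Both $\mu_a$ and $\mu_{4a}$ follow $D$ until a node of load greater than $a$ is reached, which has probability $\P_D(X>a)$. From there, they differ only at nodes with load in $(a,4a]$, whose weights total at most $4a$ on any path. The affinity $1-\Hel^2/2$ of the two leaf distributions below a node is at least the affinity of the kernels used there times the least affinity below a child. By induction, the conditional affinity is at least $1-2a$. Hence $\TV(\mu_a,\mu_{4a})\le2\sqrt a\,\P_D(X>a)$. Summing over $a=4^{-k}$,
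\[
R(\sigma;E)-R(\sigma;D)\le\P_D(X>1)+\sum_{k\ge1}2^{1-k}\,\P_D\big(\sqrt X>2^{-k}\big)\le5\,\E_D\min\{1,\sqrt X\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We divide the quantile levels into $k$ bands and hide a separate learning problem in each band. We begin with cases (b) and (c).

\textbf{The problem.} Arrange the boxes in $w$ mutually incomparable chains, each with at least $h=\lfloor n/w\rfloor$ boxes. Let $k=\max\{1,\lfloor\sqrt h/2\rfloor\}$ in case (b) and $k=\max\{1,\lfloor h/2\rfloor\}$ in case (c). Then $kw=\Omega(G)$. Let $B=2k$, and let all product laws be admissible. Each context names a band $b\in[k]$. The learner either quits, with utility $1/2$, or \emph{tries} one chain by opening its first $h$ boxes. A try has utility $1$ if it succeeds and $0$ otherwise.
\begin{itemize}
\item In case (b), a try succeeds if more than a fraction $(k-b+\frac12)/k$ of the $h$ rewards are at least $2b$. Every policy has a utility that is nondecreasing in the rewards, so the problem is strongly monotone.
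\item In case (c), a try succeeds if some reward equals $2b$. Every continuation value is constant except at $2b$, so its variation is at most $2$.
\end{itemize}

In an \emph{unmarked} chain, rewards are uniform on $\{1,3,\dots,2k-1\}$. In a \emph{marked} chain, the value $2b-1$ is replaced by $2b$. A try succeeds with probability at most $1/4$ on an unmarked chain and at least $3/4$ on a marked one. For $k=1$, the outcome is deterministic. For $k>1$, Chebyshev's inequality bounds the error probability in case (b) by $k^2/h\le1/4$. In case (c), an unmarked chain always fails, and a marked chain fails with probability $(1-1/k)^h\le e^{-2}$.

\textbf{The contexts.} Let $K=\min\{k\ell,\lfloor T/(4w)\rfloor\}$ and $m=\lfloor\sqrt{T/(Kw)}\rfloor\ge2$. There are $K$ phases, each with $m$ blocks of $mw$ rounds. Assign a band to each phase, using each band at most $\ell$ times. The context reveals the phase and the block. Independently in each phase, mark one uniformly random pair (block, chain). Leftover rounds have a separate context and no mark.

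For $u\in((a-1)/k,a/k]$, a valid $u$-quantile of a box is
\[
2a-2+(ku-a+1)+\mathbf 1\{\text{the current band is $a$ and the chain is currently marked}\}.
\]
This function depends only on $u$ and on the marks of the at most $\ell$ phases with band $a$. Let $\calQ$ consist of all these functions. Since $mw\le T\le2^J$, we have $|\calQ|\le8^J2^{J\ell}\le2^{4\ell J}$.

\textbf{The regret.} Generate each reward from an independent uniform index in $[k]$. Fix a phase, and fix these indices, the learner's randomness, and the marks of all other phases. Consider the reference run in which this phase has no mark. The actual run agrees with it until the marked pair is first tried.

If the marked pair is the $a$-th distinct pair tried in the reference run, the earlier tries cost at least $(a-1)/4$. If it is never tried, its block costs at least $mw/4$. Averaging over the $mw$ positions, the phase has expected regret at least $(mw-1)/8\ge mw/16$. The total is at least $Kmw/16=\Omega(\sqrt{KwT})=\Omega(\min\{T,\sqrt{G\ell T}\})$.

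\textbf{Case (a).} Take $k=w=1$, $B=3$ and $\chi=(0,\frac12,1)$. Box $1$ always has reward $2$. Box $2$ has reward $3$ in a marked block and $1$ otherwise. All later boxes have reward $1$. Trying means rejecting box $1$. The $u$-quantile of a deterministic reward $z$ is $z-1+u$, so the size of the class and the regret are bounded as before. \qed

\subsection{Proof of Corollary~\ref{cor:real}}

\textbf{Rounding.} Let $B=\lceil2\beta\,32^J\rceil$. The learner replaces each reward $v$ by $\lceil Bv\rceil\in[B]$ and values it at $\lceil Bv\rceil/B$. This overstates her utility by at most $1/B\le1/T$. It does not lower the optimum, because values are rounded up and, by independence, the discarded digits only provide randomization.

\textbf{Realizability.} For a multiple $u\in(0,1)$ of $8^{-J}$, take an element $\hat f_u$ of the cover within $1/B$ of $f_u$. Let $q_u$ be the integer in $[0,B]$ nearest to $B\hat f_u$, and put $q_0=0$ and $q_1=B$. The functions $q_u$ with $0<u<1$ belong to a known class of size at most $N$, and
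\[
|\P(v\le q_u/B)-u|\le2\beta/B\le32^{-J}.
\]
So the mass between consecutive points $q_u/B$ is within $2\cdot32^{-J}$ of $8^{-J}$, and in particular it is positive. Rescale each of these masses to exactly $8^{-J}$. After rounding, the new distributions satisfy Assumption~\ref{as:q}. Each has moved by at most $4^{-J}$ in total variation, so the distribution of the whole game moves by at most $1/(nT)$. Utilities lie in $[-n,1]$, so the regret changes by $O(1)$. Theorem~\ref{thm:upper}(a) now gives the claim for Prophet Inequality.

\textbf{Pandora's Box.} Allow only policies that spend at most $2+\log T$ in a round. Utilities then have range $O(J)$. The problem is strongly monotone by the criterion in Section~\ref{sec:prelim}, so Theorem~\ref{thm:upper}(b) applies with $w=n$.

It remains to check that the budget lowers the optimum by at most $1/T$. The optimal policy of \citet{weitzman} opens boxes in decreasing order of the reservation values $z_i$, defined by $\E(v_i-z_i)_+=c_i$. It stops once the best reward seen is at least the next reservation value. Any box opened after the first has $z_i\ge0$, so it ends the search with probability at least $\P(v_i\ge z_i)\ge c_i$. The budget binds only if the search survives such boxes of total cost more than $\log T$. This has probability at most $1/T$, and stopping at that point loses at most one. \qed

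\textbf{The linear model with fixed noise.} Let the learner add independent uniform noise on $[0,1/T]$ to every observed reward. This does not lower the optimum, and it overstates her utility by at most $1/T$. After halving rewards and costs, the rewards lie in $[0,1]$ and have densities at most $2T$. Their $u$-quantiles are $(\theta_i^\top x_{t,i}+b_{i,u})/2$ with $|b_{i,u}|\le1$. These functions form a class with $n(d+1)$ bounded parameters, so $\log N=O(ndJ)$.

\section{Omitted Details from the Contextual Linear Setting}\label{app:linear}

\subsection{Proof of Lemma~\ref{lem:est}}

We use two known results. The first is that, on any sequence of at most $T$ pairs with $\|x\|_2\le1$ and $v\in[0,1]$, the Vovk--Azoury--Warmuth predictions satisfy
\[
\sum(\hat\mu-v)^2-\sum(\theta^\top x-v)^2\le\|\theta\|_2^2+d\log(1+T)
\]
for every $\theta$ \citep[Theorem 11.8]{cbl}. Let $e_{t,i}=\hat\mu_{t,i}-\mu_{t,i}$. Whether box $i$ is opened is decided independently of its zero-mean noise, so
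\begin{equation}\label{eq:vaw}
\E\sum_{t:\,i\le\tau_t}e_{t,i}^2=O(dJ).
\end{equation}

Fix $t$ and $i$. Let $s$ range over the $m\ge1$ earlier rounds in which box $i$ was opened. As in \citet{liu}, consider the empirical distribution of the points $\mu_{t,i}+\eta_{s,i}\in[0,1]$. Let $\bar H(y)$ be its mass above $y$, let $\bar G(y)=\int_y^\infty\bar H$, and let $H(y)=\P_{z\sim D_{t,i}}(z>y)$. The second result is the Bernstein bound for empirical CDFs \citep[Lemma 23]{ghtz}. Applied to the observed noises, with a union bound over $i$ and $m$, it gives the following for some $L=O(J)$. With probability at least $1-1/T$, for all $t$, $i$ and $y$,
\[
|\bar H(y)-H(y)|\le\sqrt{2H(y)L/m}+L/m.
\]

For $0<h\le1$, the right side is at most $hH(y)/2+2L/(mh)$. So each of $H$ and $\bar H$ is at most $1+h$ times the other, plus $4L/(mh)$. The two functions agree outside $[0,1]$. Integrating from $y+h$ therefore gives
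\[
\bar G(y+h)\le G_i(y+h)+hH(y+h)+\frac{4L}{mh}\le G_i(y)+\frac{4L}{mh}.
\]
Symmetrically, $G_i(y+h)\le\bar G(y)+4L/(mh)$. For $h>1$, both conclusions are trivial.

Corresponding points $a$ of $\hat D_i$ and $a'=\mu_{t,i}+\eta_{s,i}$ differ by at most $|e_{t,i}-e_{s,i}|$, and
\[
(a-y-h)_+\le(a'-y)_++\frac{(a-a')^2}{4h}.
\]
The same holds with $a$ and $a'$ exchanged. Average over $s$, and use each of the two comparisons with $h/2$. This proves \eqref{eq:slack} with
\[
\calE_{t,i}=e_{t,i}^2+\frac1m\Big(8L+\sum_se_{s,i}^2\Big).
\]
Over the rounds in which box $i$ is opened, $m$ takes each value at most once. By \eqref{eq:vaw}, the sum of $\calE_{t,i}$ over these rounds has expectation $O(dJ^2)$. \qed

\subsection{Proof of the $\Omega(\sqrt{ndT})$ Lower Bound}

Let $T_0=\lfloor T/((n-1)(d-1))\rfloor\ge d$ and $\Delta=1/(32\pi\sqrt{T_0})$. Let $\theta_i=(\frac34,\pm2\Delta,\dots,\pm2\Delta)$ with independent uniform signs, so $\|\theta_i\|_2\le1$. Box $1$ has no noise. The other boxes have noise density $f(z)=16\cos^2(8\pi z)$ on $[-\frac1{16},\frac1{16}]$.

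For each $i\in\{2,\dots,n\}$ and $k\in\{2,\dots,d\}$, there is a phase of $T_0$ rounds with the following contexts, written in the standard basis. Box $1$ has context $\frac23\mathbf e_1$ and reward $\frac12$. Box $i$ has context $\frac23\mathbf e_1+\frac12\mathbf e_k$ and mean $\frac12\pm\Delta$. Every other box has context $\frac13\mathbf e_1$ and reward at most $\frac5{16}$, which is always below the reward of box $i$. Rejecting box $1$ is therefore worth $\frac12\pm\Delta$ under optimal play, and a wrong decision at box $1$ costs at least $\Delta$.

The relevant sign affects only the $T_0$ rewards of box $i$ in this phase. Since $\int((\sqrt f)')^2=64\pi^2$, flipping the sign changes their joint distribution by $\Hel^2\le64\pi^2(2\Delta)^2T_0=1/4$. So the total variation distance is at most $1/2$, and in each round of the phase the decision is wrong with probability at least $1/4$. The expected regret is at least $(n-1)(d-1)T_0\Delta/4=\Omega(\sqrt{ndT})$. \qed

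\end{document}
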